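# A Short Proof that Selecting a Score–Uncertainty Decision Boundary is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary classifier that reports both a score and an uncertainty can be given a separate score threshold at each uncertainty level. Arora, Merugu, Saladi and Rastogi (2024) motivate such thresholds through a formula for the bias of the score, and prove that choosing them to maximize recall under a precision bound is NP-hard. Their reduction needs a small perturbation parameter, an auxiliary lemma and an estimate of the perturbed precision. We give a reduction with integer counts whose correctness follows from one chain of inequalities. Rescaling the counts extends hardness to every fixed rational precision bound in $(0,1)$, whereas the original construction requires a bound of at most $1/2$. We also give a condensed derivation of the bias formula, so that both theorems of that paper are proved in full.

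## 1 Introduction

In applications such as fraud screening, a positive prediction triggers a costly action. The decision rule must therefore meet a precision requirement while recovering as many positives as possible. The usual rule is a single threshold on the model score, tuned on held-out data.

Arora et al. (2024) show that inputs with equal scores can have different positivity rates when the amounts of evidence behind them differ (their Theorem 3.1). They accordingly allow one threshold per uncertainty level, and prove that optimizing these thresholds is NP-hard (their Theorem 5.1). We take the hardness theorem as our main target. Most of its proof is spent controlling a ratio of perturbed counts. *Can the counts be chosen so that no such estimate is needed?*

We consider two questions:

**RQ1:** Can hardness be read directly from the numbers of true and false positives?

**RQ2:** Does it persist at the high precision bounds used in practice?

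The idea is to make the precision and recall requirements symmetric. We encode a subset-sum instance with target $T$ so that selecting items of total $A$ yields at most $A+T$ true positives. Precision demands at least $2A$ true positives, and recall demands at least $2T$. Both demands can be met only if $A=T$.

**Contributions.**

1. We prove NP-hardness with no perturbation parameter and no auxiliary lemma. The only external result used is the NP-completeness of subset sum.
2. We extend the result to every fixed rational precision bound in $(0,1)$ and every fixed number of score bins.
3. We prove the bias theorem in one short argument. This uses the same Bayesian calculation as the original, and we claim no new idea for it.

## 2 Related Work

**Uncertainty-based Decision Boundaries.** The problem and both theorems are due to Arora et al. (2024), whose results we cite by their arXiv numbering. We know of no other published hardness proof for this problem. We keep the layout of their reduction: subset sum, one score level, one bin per item, and one extra bin for the target. Our contribution is the choice of counts and the argument that this choice permits.

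**Optimized Association Rules.** Maximizing the support of a region under a confidence bound is a close older relative, studied by Fukuda et al. (1996) and Rastogi and Shim (2002). It maximizes the number of selected samples instead of the number of selected positives. We recall subset-sum hardness arguments from this line of work, although we have not rechecked them. We do not claim the idea of letting a pure positive region pay for errors elsewhere.

**Knapsack Formulations.** Viewing a false discovery constraint as a knapsack constraint is established in multiple testing (Basu et al., 2018; Ao et al., 2024). Benger and Ligett (2026) use fractional knapsack to describe the precision attainable by randomized classifiers. For different objectives, Kim (2026) reduces knapsack to cost saving under a recall constraint, and Yang et al. (2026) reduce subset sum to subgroup discovery.

**Undersampling.** The fact that class-dependent sampling multiplies the class odds by a constant is standard (Elkan, 2001), as is the Beta–binomial calculation used below.

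## 3 Estimation Bias and Evidence

**Notation.** Fix an input region with $n\ge1$ training samples, of which $k$ are positive. All expectations are taken at this fixed $n$. We write $S^{true}$ for the true positivity rate, $S^{train}=k/n$ for the training rate, and $S^{test}$ for the mean of a fixed, nonzero number of test labels.

### 3.1 Background: Data Generation and Model Score

We use the setting of Arora et al. The true rate has prior $S^{true}\sim\mathrm{Beta}(\beta_1^T,\beta_0^T)$, and training negatives are sampled at relative rate $1/\tau$, where $\tau>0$. Given $S^{true}=r$, all labels are independent. A test label is positive with probability $r$, and a training label is positive with probability $\tau r/(1+(\tau-1)r)$.

A Posterior Network (Charpentier et al., 2020) adds pseudo-counts to a model prior $\mathrm{Beta}(\beta_1^P,\beta_0^P)$. As in the original analysis, the pseudo-counts are identified with $k$ and $n-k$. The score is then

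$$S^{model}=\frac{\beta_1^P+k}{\beta_1^P+\beta_0^P+n}.$$

The means and relative strengths of the two priors are

$$\xi=\frac{\beta_1^T}{\beta_1^T+\beta_0^T},\qquad \omega=\frac{\beta_1^P}{\beta_1^P+\beta_0^P},\qquad \lambda=\frac{\beta_1^T+\beta_0^T}{n},\qquad \gamma=\frac{\beta_1^P+\beta_0^P}{n},\qquad \nu=\frac{\lambda}{\gamma}.$$

### 3.2 The Bias Formula

Let $\mathrm{Beta}(r;a,b)$ denote the Beta density. The following result is proved in Appendix A.

**Theorem 3.1 (Arora et al.).** *In the setting above:*

*(a) Both $E[S^{test}\mid S^{train}]$ and $E[S^{true}\mid S^{train}]$ equal the mean $\mu$ of the density*

$$Q(r)=\frac{C}{(1+(\tau-1)r)^n}\,\mathrm{Beta}\Big(r;\ n(\xi\lambda+S^{train}),\ n\big((1-\xi)\lambda+1-S^{train}\big)\Big),$$

*where $C$ normalizes $Q$. If $\tau=1$, then $\mu=(S^{train}+\xi\lambda)/(1+\lambda)$.*

*(b) Conditioning on $S^{model}$ gives the same expectations, with $S^{train}=S^{model}-(\omega-S^{model})\gamma$. If $\tau=1$, then*

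$$S^{model}-E[S^{test}\mid S^{model}]=\frac{\big(S^{model}(\nu-1)+\omega-\xi\nu\big)\gamma}{1+\nu\gamma}.$$

**Interpretation.** At a fixed score, the bias generally varies with $\gamma$, which is large when evidence is scarce. This is the reason to let the threshold depend on uncertainty.

## 4 The Binned Decision Boundary Problem

Held-out samples are arranged in a grid with $K$ uncertainty levels and $L$ score levels. Bin $(i,j)$ contains $n(i,j)$ samples, of which $p(i,j)$ are positive. A boundary $\mathbf b\in\{0,\dots,L\}^K$ *selects* the bins with $j>b(i)$.

Let $\mathrm{TP}$ and $\mathrm{FP}$ count the positives and negatives in the selected bins. Precision is $\mathrm{TP}/(\mathrm{TP}+\mathrm{FP})$, and recall is $\mathrm{TP}$ divided by the total number of positives.

**2D Binned Decision Boundary Problem (2D-BDB).** The input consists of the counts and a rational bound $\sigma$. Call a boundary *feasible* if its precision is at least $\sigma$. The task is to return a feasible boundary of maximum recall, or equivalently of maximum $\mathrm{TP}$.

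Counts are written in binary. The original theorem also needs this encoding, since Arora et al. give a pseudo-polynomial algorithm. The convention for the precision of an empty selection is immaterial here, because every instance we construct has a feasible boundary with $\mathrm{TP}>0$.

**Connection to Additive Constraints.** Although precision is a ratio, a bound on it is linear in the counts. In particular, at $\sigma=1/2$ feasibility is the condition $\mathrm{TP}\ge\mathrm{FP}$.

## 5 Complexity of Boundary Selection

### 5.1 NP-hardness

The next two results answer RQ1 and RQ2. Their proofs are in Appendix B.

**Theorem 5.1 (Arora et al.).** *2D-BDB is NP-hard.*

**Corollary 5.2.** *2D-BDB remains NP-hard for every fixed rational $\sigma\in(0,1)$ and every fixed $L\ge1$.*

Both excluded values of $\sigma$ are easy. For $\sigma=0$, select everything. For $\sigma=1$, select at each uncertainty level the longest run of top score bins containing no negatives.

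### 5.2 Comparison with the Original Proof

The table compares the two reductions for items $a_i$ and target $T$.

| | Arora et al., Appendix F | This paper |
|---|---|---|
| Item bin (positives, total) | $(2\epsilon a_i,\ a_i)$ | $(a_i,\ 3a_i)$ |
| Target bin (positives, total) | $(2\sigma T,\ T)$ | $(T,\ T)$ |
| Perturbation | $0<\epsilon<\sigma/(2(T+1))$ | none |
| Integer counts | require rescaling | immediate |
| Showing that the target bin may be assumed selected | Lemma F.1 | unnecessary |
| Excluding selected sums $A>T$ | ratio estimate using $A\ge T+1$ and the bound on $\epsilon$ | $2A\le A+T$ |
| Precision bounds covered | $0<\sigma\le1/2$ | all rational $0<\sigma<1$, by rescaling |

In the original reduction, the positives in an item bin must be present to affect recall, yet few enough not to upset the precision constraint. We instead offset them exactly with additional negatives. Each item then raises both $\mathrm{TP}$ and $\mathrm{FP}-\mathrm{TP}$ by $a_i$, which leaves no error term to bound.

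## 6 Conclusion

The hardness of 2D-BDB follows from a grid in which the precision and recall requirements bound a subset sum from opposite sides. The value of the precision bound plays no essential role. In particular, hardness holds at the 70% and 90% bounds used in the experiments of Arora et al.

## Appendix A Estimation Bias: Proof of Theorem 3.1

*Part (a).* As a function of $r$, the prior density times the likelihood of $k$ is proportional to

$$\frac{r^{\beta_1^T+k-1}(1-r)^{\beta_0^T+n-k-1}}{(1+(\tau-1)r)^n}.$$

Since $\beta_1^T=n\xi\lambda$ and $\beta_0^T=n(1-\xi)\lambda$, the posterior density of $S^{true}$ is $Q$. Averaging the identity $E[S^{test}\mid S^{true},k]=S^{true}$ over this posterior shows that both expectations equal $\mu$. For $\tau=1$, the formula for $\mu$ is the mean $a/(a+b)$ of $\mathrm{Beta}(a,b)$.

*Part (b).* Write $s=S^{model}$. By definition, $s=(S^{train}+\omega\gamma)/(1+\gamma)$. This map is invertible, with $S^{train}=s-(\omega-s)\gamma$, so conditioning on $s$ is the same as conditioning on $S^{train}$. For $\tau=1$, part (a) gives

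$$(1+\lambda)(s-\mu)=(1+\lambda)s-S^{train}-\xi\lambda=\lambda(s-\xi)-\gamma(s-\omega).$$

Substituting $\lambda=\nu\gamma$ gives the stated bias. $\square$

## Appendix B Computational Complexity: Proofs

We use the following NP-complete problem (Karp, 1972; Garey and Johnson, 1979, problem SP13).

*Subset sum.* Given positive integers $a_1,\dots,a_m$ and $T$ in binary, decide whether $\sum_{i\in I}a_i=T$ for some $I\subseteq\{1,\dots,m\}$.

**Theorem B.1 [Restatement of Theorem 5.1].** *2D-BDB is NP-hard.*

*Proof.* Given a subset-sum instance, take $\sigma=1/2$ and the following $(m+1)\times1$ grid, which can be built in polynomial time.

| Bin | Positives | Negatives |
|---|---|---|
| $i=1,\dots,m$ | $a_i$ | $2a_i$ |
| $m+1$ | $T$ | $0$ |

Since $L=1$, a boundary can select any set of bins, and it is feasible when $\mathrm{TP}\ge\mathrm{FP}$. We show that a subset with sum $T$ exists if and only if some feasible boundary has $\mathrm{TP}\ge2T$. Computing an optimal boundary therefore decides subset sum.

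**Part 1: Subset ⇒ boundary.** Select the bins of the subset together with bin $m+1$. Then $\mathrm{TP}=\mathrm{FP}=2T$.

**Part 2: Boundary ⇒ subset.** Take a feasible boundary with $\mathrm{TP}\ge2T$, and let $A$ be the sum of the $a_i$ over its selected bins $i\le m$. It has $2A$ false positives and at most $A+T$ true positives. Hence

$$\max(2A,\,2T)\ \le\ \mathrm{TP}\ \le\ A+T,$$

which forces $A=T$. $\square$

**Proof of Corollary 5.2.** Write $\sigma=u/(u+v)$ with positive integers $u$ and $v$. In the grid above, multiply every positive count by $u$ and every negative count by $v$. The recall of each boundary is unchanged. In terms of the unscaled counts,

$$\frac{u\,\mathrm{TP}}{u\,\mathrm{TP}+v\,\mathrm{FP}}\ge\frac{u}{u+v}\quad\Longleftrightarrow\quad \mathrm{TP}\ge\mathrm{FP}.$$

The scaled instance with bound $\sigma$ thus has the same optimal boundaries as the unscaled instance with bound $1/2$.

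For $L>1$, place the scaled bins at the top score level and put a single negative sample in every lower bin. Deselecting the lower bins preserves recall and cannot reduce precision, so the optimal recall is unchanged. $\square$
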